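# Distribution-Free Asymptotic Normality of $k$-Nearest Neighbor Ensemble Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for entropies and divergences often relies on the asymptotic normality of $k$-nearest neighbor (nn) estimators in which $k$ grows with the sample size $N$. We determine how fast $k$ may grow if normality is to hold without global smoothness or support conditions. We first show that, for arbitrary nonatomic distributions on $\mathbb R^d$, a sum of bounded functions of $k$ nearest neighbors is close to normal whenever its standard deviation is large compared with $k$. For variances of order $N$ this allows $k=o(\sqrt N)$, where Chatterjee's distribution-free bound allows $k=o(N^{1/8})$. We then treat weighted ensemble estimators under a bounded likelihood ratio and a local nondegeneracy condition. They are asymptotically normal for $k=o(\sqrt N)$ if the integrand is bounded, and for $k=o(\sqrt N/\log N)$ for logarithmic integrands such as that of the Shannon entropy. Both conditions are sharp.

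## I. Introduction

Entropies, divergences and other distributional functionals are used for two-sample testing, feature selection and bounding the Bayes error. Moon, Sricharan and Hero [1] estimate them by a weighted sum of $k$-nn plug-in estimators. They propose two ensembles: ODin1, with $k$ of order $\sqrt N$, and ODin2, with $k$ of order $N^\delta$. Their bias analysis concerns smooth densities on a cube. Their central limit theorem (CLT) [1, Thm. 6], however, is stated with no condition on the densities and no upper limit on $k$.

We consider the question that this statement raises: for which $k$ is normality a property of the estimator, whatever the shape of the densities and their support? For bounded integrands the answer is $k=o(\sqrt N)$. Thus ODin2 with $\delta<1/2$ has the property, while ODin1 lies exactly at the first order where it fails. For the Shannon entropy the answer is $k=o(\sqrt N/\log N)$.

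Many CLTs for nearest neighbor statistics are known under regularity conditions. Bickel and Breiman [2] treated $k=1$ for bounded densities that are continuous on their support. Stabilization methods [3]–[5] give CLTs, often with sharp rates, using tail bounds on neighbor distances that come from assumptions on the distribution. Sricharan et al. [6], Delattre and Fournier [7], Berrett et al. [8], and Berrett and Samworth [9] obtained limit laws for entropy and divergence estimators under smoothness assumptions.

The closest work is by Chatterjee [10, Thm. 3.4], who assumes only that interpoint distances have no atoms. For a sum of $N$ bounded functions of $k$ nearest neighbors with variance $\sigma^2$, he bounds the Wasserstein distance to normality by
$$C\left(k^4\sqrt N/\sigma^2+k^3N/\sigma^3\right).$$
This is the best bound that we know of in this generality. It requires $k=o(N^{1/8})$ when $\sigma^2\asymp N$, and $\sigma/N^{1/3}\to\infty$ when $k$ is fixed. We require only $\sigma/k\to\infty$.

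Section II presents this general result. Section III applies it to ensemble estimators, and Section IV shows that the resulting conditions are sharp. The proofs are in the appendices. We write $\mathbb V$ for variance, $\Phi$ for the standard normal distribution function, and $c,C$ for positive constants that may change from line to line.

## II. Nearest Neighbor Statistics

### A. The Class of Statistics

Let $\mu_1,\dots,\mu_m$ be nonatomic probability measures on $\mathbb R^d$. Draw $N$ points from each, all independently, and label each point by the index of its distribution. Denote the pooled sample by $\Omega$.

A *configuration* $\omega$ is a finite set of labeled points with distinct locations, and $\omega_D$ is its restriction to $D\subset\mathbb R^d$. For $x\in\omega$, let $\rho_K(x,\omega)$ be the distance from $x$ to its $K$th nearest neighbor among the other points with the same label. It is infinite if there are fewer than $K$ such points. Let $S_K(x,\omega)$ be the closed ball of this radius around $x$.

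**Definition 1.** A *$K$-nn statistic* is a function
$$T(\omega)=\sum_{x\in\omega}\xi\big(x,\omega_{S_K(x,\omega)}\big),$$
where the score $\xi$ is measurable and $|\xi|\le1$.

This includes scores that depend on the $K$ nearest neighbors in the pooled sample.

### B. Normal Approximation

**Theorem 2.** *There are $C,c>0$, depending only on $d$ and $m$, such that every $K$-nn statistic with $\sigma^2=\mathbb V[T(\Omega)]>0$ satisfies*
$$\sup_t\left|\Pr\left(\frac{T(\Omega)-\mathbb ET(\Omega)}{\sigma}\le t\right)-\Phi(t)\right|\le C\left(\frac K\sigma\right)^{c}.$$

The distributions, the score and $K$ may all vary with $N$. The proof gives $c=1/(40(d+1)(2m+1))$, which we have not optimized. For fixed $K$ and $\sigma^2\asymp N$, the rate in [10] is better. The gain here is in the range of $K$ and $\sigma$.

### C. Proof Sketch of Theorem 2

The main difficulty is cancellation. The variance can be much smaller than the sum of the absolute covariances of the scores, so every error must be bounded in terms of the true variance.

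We use only two properties of $T$. A single point changes it by $O(K)$, and a cube of any size interacts with the exterior of its triple by $O(K)$. Both follow from Stone's cone argument [11] (Appendix A).

For a Poisson sample, we divide space into regions that each carry a small share of the variance, so that $T$ is close to a sum of independent terms. To find the regions we apply the random separator construction of Miller et al. [12] and Har-Peled [13] to the spectral measure of $T$, in the sense of Tsirelson [14]. Approximate splitting into independent parts also underlies his work on stationary fields [15].

The key step is to show that each term has exponential tails on the scale of its own standard deviation plus $K$. This uses a multiscale recursion in the spirit of Hoffmann-Jørgensen's inequality [16]. We return to fixed sample sizes by a comparison inequality and Fourier inversion, the latter as in Holst [18]. Appendix B gives the details.

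## III. Weighted Ensemble Estimation

Let $Y_1,\dots,Y_N$ and $X_1,\dots,X_N$ be independent samples from fixed densities $f_1$ and $f_2$. The target is $\int g(f_1,f_2)f_2$. Let $\rho_{1,k}(j)$ and $\rho_{2,k}(j)$ be the distances from $X_j$ to its $k$th nearest neighbor among the $Y$'s and among the other $X$'s. Put $M_1=N$ and $M_2=N-1$, and let $c_d$ be the volume of the unit ball. The estimators of [1] are
$$\hat f_{i,k}(X_j)=\frac{k}{M_ic_d\rho_{i,k}^d(j)},\qquad \hat G_k=\frac1N\sum_{j=1}^Ng\big(\hat f_{1,k}(X_j),\hat f_{2,k}(X_j)\big),\qquad \hat G_w=\sum_{l\in\mathcal L}w(l)\hat G_{k(l)}.$$
Here $\mathcal L$ is a fixed finite set of positive numbers and $k(l)=\lceil lk\rceil$, where $k=k_N\to\infty$ and $k/N\to0$. The weights are deterministic, bounded and sum to one. They may depend on $N$.

We use the following assumptions.

- $(\mathcal A.1)$: $g$ is continuously differentiable on $(0,\infty)^2$, and $t_i\,\partial_ig(t_1,t_2)$ is bounded for $i=1,2$.
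- $(\mathcal A.2)$: $f_2\le C_0f_1$ for some constant $C_0$.
- $(\mathcal A.3)$: There is an open set $\mathcal O$ on which $f_1,f_2$ are continuous and positive, and on which at least one of the influence functions $\psi_1=f_2\,\partial_1g(f_1,f_2)$ and $\psi_2=g(f_1,f_2)+f_2\,\partial_2g(f_1,f_2)$ is nonconstant.
- $(\mathcal A.4)$: If $g$ is unbounded, then $f_1$ and $f_2$ are bounded and have a finite moment of some positive order.

Assumption $\mathcal A.1$ covers the Shannon entropy ($g=-\log t_2$), the Kullback–Leibler divergence ($g=\log(t_2/t_1)$) and the Henze–Penrose affinity ($g=t_1/(t_1+t_2)$). For functionals of one density we take $f_1=f_2$, so that $\mathcal A.2$ is automatic. The set $\mathcal O$ can be arbitrarily small. Outside it, the densities need not be continuous or bounded below, and their supports can have any shape.

**Theorem 3.** *Under $\mathcal A.1$, $\mathcal A.3$ and $\mathcal A.4$, we have $\liminf_N N\,\mathbb V[\hat G_w]>0$.*

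### A. Central Limit Theorem

**Theorem 4.** *Assume $\mathcal A.1$–$\mathcal A.4$. Suppose that either*

1. *$g$ is bounded and $k=o(\sqrt N)$, or*
2. *$k=o(\sqrt N/\log N)$.*

*Then $(\hat G_w-\mathbb E\hat G_w)/\sqrt{\mathbb V[\hat G_w]}$ converges in distribution to a standard normal variable.*

As in [1], the estimator is centered at its mean, so the bias must be treated separately. Assumption $\mathcal A.3$ excludes $f$-divergences at $f_1=f_2$.

## IV. Sharpness of the Conditions

**Theorem 5.** *Fix any $\mathcal L$, weights and sequence $k$ as in Section III. Suppose that either*

1. *$g=1/(1+t_2)$ and $\limsup k/\sqrt N>0$, or*
2. *$g=-\log t_2$ and $\limsup k\log N/\sqrt N>0$.*

*Then in every dimension there is a compactly supported density $f_1=f_2=f$, taking only the values $0,1,2$ and satisfying $\mathcal A.2$–$\mathcal A.4$, such that no centering and scaling of $\hat G_w$ converges to a standard normal law.*

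The obstruction is an isolated component of the support that holds about $k(l)$ sample points. A single point then decides whether the $k(l)$th neighbors of all these points lie inside or outside the component.

Case 1 includes ODin1. Its integrand has bounded derivatives of all orders, and the example satisfies assumptions $\mathcal B.1$–$\mathcal B.4$ of [1]. Hence [1, Thm. 6] cannot hold without a further hypothesis, such as the cube support $\mathcal B.5$ used there for the bias.

## V. Conclusion

Bounded $k$-nn statistics are approximately normal whenever their standard deviation is large compared with $k$, uniformly over all nonatomic distributions. For ensemble estimators this gives sharp thresholds of $\sqrt N$ neighbors for the class of bounded integrands and $\sqrt N/\log N$ neighbors for the Shannon entropy. We have not determined the best exponent in Theorem 2.

## Appendix A: The Locality Condition

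In Appendices A and B, constants depend only on $d$ and $m$. Cubes are axis-parallel and half-open, and $rQ$ is the concentric dilate of $Q$ by the factor $r$.

**Definition 6.** A measurable function $F$ of configurations is *$B$-local* if the following hold.

1. Adding one point changes $F$ by at most $B$.
2. For every cube $Q$ and all configurations $\alpha,\alpha'$ in $Q$, $\gamma$ in $3Q\setminus Q$, and $\beta,\beta'$ outside $3Q$,
$$|F(\alpha\cup\gamma\cup\beta)-F(\alpha'\cup\gamma\cup\beta)-F(\alpha\cup\gamma\cup\beta')+F(\alpha'\cup\gamma\cup\beta')|\le B.$$

**Lemma 7.** *Every $K$-nn statistic is $CK$-local.*

*Proof.* Given $z$, partition $\mathbb R^d\setminus\{z\}$ into $C$ cones with apex $z$, such that unit directions in the same cone differ by at most $1/2$. If $x,x'$ lie in the same cone and $|x'-z|\le|x-z|$, the triangle inequality gives
$$|x-x'|\le|x-z|-\tfrac12|x'-z|.\tag{1}$$

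Adding a point at $z$ can change the score of $x\in\omega$ only if $\rho_K(x,\omega)\ge|x-z|$. Each cone contains at most $K$ such points of each label. Indeed, by (1), the farthest of $K+1$ of them would have $K$ neighbors strictly closer than $z$. This proves property 1.

For property 2, let $Q$ have side $\ell$. If $x\in2Q$ and $\rho_K(x,\alpha\cup\gamma)<\ell/2$, then deleting $\beta$ does not change the score of $x$. There are at most $CK$ other points in $2Q$, because a set of diameter less than $\ell/2$ contains at most $K$ of them with each label.

If $x\notin2Q$, deleting $\alpha$ does not change its score unless $S_K(x,\gamma\cup\beta)$ meets $Q$. Cover $Q$ by $C$ balls of radius $\ell/8$ with centers in $Q$. An exceptional point $x$ satisfies $\rho_K(x,\gamma\cup\beta)\ge|x-z|-\ell/8$ for one of the centers $z$, and $|x-z|\ge\ell/2$. If $K+1$ exceptional points shared a center, a cone and a label, then by (1) the farthest would have $\rho_K\le|x-z|-\ell/4$. So there are at most $CK$ exceptional points.

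Thus $T(\alpha\cup\gamma\cup\beta)$ is within $CK$ of a function of $(\alpha,\gamma)$ plus a function of $(\gamma,\beta)$. Property 2 follows. ∎

## Appendix B: Proof of Theorem 2 (Normal Approximation)

Let $\Pi$ be the labeled union of independent Poisson processes with intensities $N\mu_1,\dots,N\mu_m$. Let $\lambda$ be its intensity, and write $\lambda(D)=N\sum_i\mu_i(D)$. Unless $\Omega$ appears explicitly, expectations, variances and the norms $\|F\|_p$ refer to $F(\Pi)$. Local functions have all moments by property 1.

For Borel $D\subset\mathbb R^d$, define
$$P_DF(\omega)=\mathbb EF(\omega_D\cup\Pi_{D^c}),\qquad\Delta_D=I-P_{D^c}.$$
Thus $P_D$ is conditional expectation given $\Pi_D$, and $P_DP_{D'}=P_{D\cap D'}$. Averaging the inequalities of Definition 6 shows that $P_D$ preserves $B$-locality. It also shows that a $B$-local $F$ satisfies
$$|\Delta_D\Delta_{D'}F|\le B\quad\text{if }D\subset Q\text{ and }D'\cap3Q=\emptyset\text{ for some cube }Q.\tag{2}$$

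We will use the following fact. If $\mu$ is a finite nonatomic measure and $0<\epsilon<\mu(\mathbb R^d)$, there is a cube $Q$ with
$$\mu(Q)\ge\epsilon,\qquad\mu(3Q)\le6^d\epsilon.\tag{3}$$
Indeed, small cubes have uniformly small mass, so the sides of the cubes with mass at least $\epsilon$ have a positive infimum. Choose such a cube with side less than twice the infimum, and divide $3Q$ into $6^d$ cubes of half that side.

### A. A Moment Bound in Terms of the Variance

**Lemma 8.** *If $F$ is centered and $B$-local, then $\|F\|_4\le C(\|F\|_2+B)$.*

*Proof.* Fix $s>0$, and let $\mathcal F$ be the class of centered $B$-local functions with $\|F\|_2\le s$. This class is closed under every $P_D$. Take $F\in\mathcal F$ and put $t=A(s+B)$, where $A$ is a large constant.

For $\ell\in2^{\mathbb Z}$, the *cells* of scale $\ell$ are the cubes $\ell(z+[-\frac12,\frac12)^d)$ with $z\in\mathbb Z^d$. Two cells *touch* if their closures meet. A *patch* is a nonempty union of pairwise touching cells of one scale. A patch of scale $\ell$ lies in a cube of side $2\ell$.

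Call a patch $D$ *bad* if $|P_DF(\Pi)|>t$. Let $E_D$ be the event that $D$ is bad and no patch strictly contained in $D$ is bad. This event depends only on $\Pi_D$.

*Step 1: coloring the patches.* Say that two sets *cross* if they intersect and neither contains the other. Suppose that a patch $D$ of scale $\ell$ crosses a patch of scale $\ell'\ge8\ell$. Then the enclosing cube of $D$ meets a hyperplane $\{x_j=a\}$, where $a$ is an odd multiple of $\ell'/2$. Since $a\in4\ell\mathbb Z$, there is at most one possible $a$ for each coordinate $j$, and $a$ determines $\ell'$.

Hence $D$ crosses patches from at most $d+3$ scales $\ell'\ge\ell$, and at most $C$ from each. Greedy coloring in order of decreasing scale therefore divides any finite family of patches into $C$ families with no crossings.

*Step 2: summing over the patches.* Let $D_1,\dots,D_n$ be distinct noncrossing patches, listed by increasing volume. Let $q$ be the probability that at least one is bad.

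A depth-first ordering of the atoms of the partition that they generate makes each $D_j$ a union of consecutive atoms. So $P_{D_j}=P_LP_R$, where $L$ is an initial segment and $R$ is a final segment. As in Cairoli's inequality [17], we have
$$\max_j|P_{D_j}F|\le\max_LP_L\big(\max_R|P_RF|\big).$$
Two applications of Doob's $L^2$ inequality give $q\le16s^2/t^2\le16/A^2$.

The event that no $D_i$ disjoint from $D_j$ is bad is independent of $E_{D_j}$ and has probability at least $1-q$. If both events occur, then $D_j$ is the first bad patch in the list. Therefore $(1-q)\sum_j\Pr(E_{D_j})\le q$. By Step 1, for large $A$,
$$\sum_{\text{all patches }D}\Pr(E_D)\le\tfrac12.\tag{4}$$

*Step 3: removing a smallest bad patch.* Property 1 gives
$$|F-P_DF|\le B\big(|\Pi_{D^c}|+\lambda(D^c)\big),\qquad|P_DF|\le B\big(|\Pi_D|+\lambda(D)\big).$$
Suppose that $|F(\Pi)|>t$. By the first inequality, large cells around the origin are bad. By the second, $|P_DF|\le2B$ for all patches of sufficiently small scale. So there is a smallest scale $\ell$ with a bad patch. Choose a bad patch $D$ of this scale with the fewest cells. Then $E_D$ occurs.

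Let $D^+$ be the union of the cells of scale $\ell/2$ that meet $D$. We claim that
$$|F(\Pi)-P_{(D^+)^c}F(\Pi)|\le Ct.\tag{5}$$
Partition space into the cells of $D^+$, the other cells of scale $\ell/2$ touching them, and the remaining set $O$. There are at most $C$ parts. For a set $\mathcal S$ of parts, let
$$F_{\mathcal S}=\Big(\prod_{R\in\mathcal S}\Delta_R\Big)P_{\cup\mathcal S}F$$
be the corresponding term of the Hoeffding decomposition. The difference in (5) is the sum of $F_{\mathcal S}$ over those $\mathcal S$ that contain a cell of $D^+$.

If such an $\mathcal S$ contains $O$, or contains two cells that do not touch, then $|F_{\mathcal S}|\le2^{|\mathcal S|}B$ by (2). Otherwise $F_{\mathcal S}$ is a signed sum of at most $2^{|\mathcal S|}$ terms $P_{D'}F$, where each $D'$ is a patch of scale $\ell/2$. None of these patches is bad, so $|F_{\mathcal S}(\Pi)|\le2^{|\mathcal S|}t$. This proves (5).

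*Step 4: recursion.* For each fixed $D$, the function $P_{(D^+)^c}F$ belongs to $\mathcal F$ and is independent of $E_D$. Let $h(u)=\sup_{F\in\mathcal F}\Pr(|F|>u)$. By (4) and (5), for $u\ge0$,
$$\Pr(|F|>u+Ct)\le\sum_D\Pr(E_D)\Pr\big(|P_{(D^+)^c}F|>u\big)\le\tfrac12h(u).$$
Hence $h(nCt)\le2^{-n}$ for all $n$, which proves the lemma. ∎

### B. Splitting into Independent Terms

**Lemma 9.** *Let $F$ be centered and $B$-local with $\|F\|_2=1$. If $0<\epsilon\le1$ and $B\le\epsilon^{d+1}$, there is a Borel partition $D_1,\dots,D_J$ of $\mathbb R^d$ with $J\le2/\epsilon$ such that*
$$\Big\|F-\sum_aP_{D_a}F\Big\|_2^2\le C\epsilon,\qquad\|P_{D_a}F\|_2^2\le\|\Delta_{D_a}F\|_2^2\le C\epsilon\quad\text{for all }a.$$

*Proof.* Let $F_r(x_1,\dots,x_r)$ be the expectation of the $r$th iterated difference of $F(\Pi)$ under addition of the labeled points $x_1,\dots,x_r$. The Fock space representation [19, Ch. 18] states that, for square integrable $F$ and $G$,
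$$\operatorname{Cov}(F,G)=\sum_{r\ge1}\frac1{r!}\int F_rG_r\,d\lambda^r.$$
Thus $\nu=\sum_{r\geq1}F_r^2\lambda^r/r!$ is a probability measure on tuples of points. Since $(P_DF)_r=F_r\,1\{x_1,\dots,x_r\in D\}$, we have
$$\|P_DF\|_2^2=\nu(\text{inside }D),\qquad\|\Delta_DF\|_2^2=\nu(\text{meets }D),\qquad\|\Delta_D\Delta_{D'}F\|_2^2=\nu(\text{meets }D\text{ and }D').$$

Say that a set *cuts* a tuple if it contains some but not all of its points. We claim that every cube $Q$ has a dilate $uQ$, with $1\le u\le2$, that cuts $\nu$-mass at most $C\epsilon^2$.

Let $Q$ have side $\ell$, put $\delta=\epsilon^2$, and cover $2Q$ by at most $(3/\delta)^d$ cubes $Q'$ of side $\delta\ell$. A tuple that meets $2Q$ and has sup-norm diameter greater than $3\delta\ell$ meets both $Q'$ and $(3Q')^c$ for some $Q'$. By (2), these tuples have total mass at most $(3/\delta)^dB^2\le3^d\epsilon^2$. Any other tuple is cut by $uQ$ only for $u$ in a set of length at most $6\delta$. Averaging over $u$ proves the claim.

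Let $\nu_1$ be the law under $\nu$ of the location of the first point. It is nonatomic. Suppose that $D_1,\dots,D_{a-1}$ have been chosen. If the uncovered set has $\nu_1$-mass at most $\epsilon$, make it the last part. Otherwise apply (3) to the restriction of $\nu_1$ to that set, dilate the resulting cube as in the claim, and let $D_a$ be the uncovered part of the dilate. Then $\epsilon\le\nu_1(D_a)\le6^d\epsilon$, so at most $1/\epsilon$ cubes are used.

A tuple that is not inside a single part is cut by one of these cubes. Such tuples therefore have mass at most $C\epsilon$, and this mass equals $\|F-\sum_aP_{D_a}F\|_2^2$. Finally, $\nu(\text{meets }D_a)\le\nu_1(D_a)+C\epsilon\le C\epsilon$. ∎

**Lemma 10.** *Let $\theta=1/(2d+2)$. If $F$ is centered and $B$-local with $\|F\|_2=s$, then*
$$|\mathbb Ee^{\mathrm iF}-e^{-s^2/2}|\le Cs^{1-\theta}B^\theta.$$

*Proof.* We prove this bound for the 1-Wasserstein distance between $F$ and $N(0,s^2)$. By scaling we may take $s=1$, and we may assume that $B$ is small.

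Apply Lemma 9 with $\epsilon=B^{1/(d+1)}$. The variables $P_{D_a}F$ are independent and centered, and their total variance $v$ lies in $[1-C\epsilon,1]$. Lemma 8 gives
$$\sum_a\mathbb E|P_{D_a}F|^3\le CJ(\sqrt\epsilon+B)^3\le C\sqrt\epsilon.$$
The Wasserstein form of the Berry–Esseen theorem [20] bounds the distance from their sum to $N(0,v)$ by $C/v$ times this sum of third moments. Their sum is within $C\sqrt\epsilon$ of $F$ in $L^2$, and $\sqrt\epsilon=B^\theta$. ∎

### C. Fixed Sample Sizes

**Lemma 11.** *If $G$ is $B$-local and $p\ge1$, then $(\mathbb E|G(\Omega)|^p)^{1/p}\le C(\|G\|_p+B)$.*

*Proof.* We replace the samples by Poisson processes one label at a time. Condition on the points with labels other than $i$, and let $P_D$ and $\Delta_D$ act on label $i$ only. By (3), there is a cube with $\mu_i(Q)\ge6^{-d}/2$ and $\mu_i(3Q)\le1/2$. We have
$$G=P_{Q^c}G+P_{3Q}G-P_{3Q\setminus Q}G+\Delta_Q\Delta_{(3Q)^c}G.$$
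The last term is bounded by $B$. Each other term depends only on the points in a set $D$ with $\mu_i(D^c)\ge c$.

The sample is the Poisson process conditioned to have $N$ points. So the law of its restriction to $D$ has a density, relative to the Poisson law, of at most
$$\frac{\max_j\Pr(\operatorname{Poisson}(N\mu_i(D^c))=j)}{\Pr(\operatorname{Poisson}(N)=N)}\le C.$$
Since $P_D$ is an $L^p$ contraction under the Poisson law, the inequality holds for this label. Integrate over the other labels and repeat. ∎

*Proof of Theorem 2.* We may assume that $\sigma/K$ is large. Let $Z_i(\omega)=(n_i(\omega)-N)/\sqrt N$, where $n_i$ counts the points with label $i$. The $Z_i$ are orthonormal under $\Pi$ and vanish at $\Omega$. Define
$$T_0=T-\mathbb ET-\sum_i\mathbb E[TZ_i]Z_i.$$
Then $T(\Omega)-T_0(\Omega)$ is constant. By the Mecke formula [19, Ch. 4], $\mathbb E[TZ_i]/\sqrt N$ is the mean change in $T(\Pi)$ when a point drawn from $\mu_i$ is added. So $T_0$ is $CK$-local by Lemma 7.

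Lemma 11 gives $\sigma\le C(\|T_0\|_2+K)$, and hence $\|T_0\|_2\ge c\sigma$. The Efron–Stein inequality gives $\sigma\le CK\sqrt N$. We can therefore choose $b=CK/\sigma$ such that $F=T_0/\|T_0\|_2$ is $b$-local and $N^{-1/2}\le b$.

Apply Lemma 9 with $\epsilon=b^{\theta/(2m+1)}$. For each $i$, choose a part with $\mu_i$-mass at least $\epsilon/2$. Let $D$ be the union of the chosen parts, and put $F'=P_{D^c}F$. Then $\|F-F'\|_2\le C\sqrt\epsilon$, so Lemma 11 gives
$$\mathbb E|F(\Omega)-F'(\Omega)|\le C\sqrt\epsilon.\tag{6}$$
Let $a_i=\mathbb E[F'Z_i]$. Since $F$ is orthogonal to the $Z_i$, we have $|a|\le C\sqrt\epsilon$. Thus $\tau^2=\|F'\|_2^2-|a|^2$ lies in $[1-C\epsilon,1]$.

For $t\in\mathbb R$ and $v\in\mathbb R^m$, the function $tF'+v\cdot Z$ is $(|t|+|v|)b$-local and has variance $\tau^2t^2+|v+ta|^2$. Put
$$\phi(t,v)=\mathbb Ee^{\mathrm i(tF'+v\cdot Z)},\qquad\phi_0(t,v)=e^{-(\tau^2t^2+|v+ta|^2)/2},\qquad V=[-\pi\sqrt N,\pi\sqrt N]^m.$$
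We have two bounds:
$$|\phi1_V-\phi_0|\le C(|t|+|v|)b^\theta,\qquad|\phi1_V-\phi_0|\le2e^{-c\epsilon|v|^2}.\tag{7}$$
The first follows from Lemma 10 on $V$, and from $|v|b\ge1$ off $V$. For the second, note that the counts in $D$ are independent of $\Pi_{D^c}$. They contribute at least $\epsilon|v|^2/2$ to the variance, and they contribute to $\phi$ a factor of modulus $\exp\{-\sum_iN\mu_i(D)(1-\cos(v_i/\sqrt N))\}$.

Fourier inversion in the counts and Stirling's formula give
$$\mathbb Ee^{\mathrm itF'(\Omega)}=\big(1+O(1/N)\big)(2\pi)^{-m/2}\int_V\phi(t,v)\,dv.$$
Also $(2\pi)^{-m/2}\int_{\mathbb R^m}\phi_0\,dv=e^{-\tau^2t^2/2}$. The geometric mean of the bounds in (7) has integral at most $C(1+|t|)b^{\theta/2}\epsilon^{-m}=C(1+|t|)\sqrt\epsilon$. Together with (6), this yields
$$|\mathbb Ee^{\mathrm itF(\Omega)}-e^{-t^2/2}|\le C(1+t^2)\sqrt\epsilon.\tag{8}$$

By Lemmas 8 and 11, $\mathbb EF(\Omega)^4\le C$. So the left side of (8) is also at most $C|t|$. Taking the geometric mean again and using Esseen's smoothing inequality [21], we get, for $R\ge1$,
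$$\sup_x|\Pr(F(\Omega)\le x)-\Phi(x)|\le\int_{-R}^R\frac{|\mathbb Ee^{\mathrm itF(\Omega)}-e^{-t^2/2}|}{|t|}\,dt+\frac CR\le C\epsilon^{1/4}R^{3/2}+\frac CR.$$
Take $R=\epsilon^{-1/10}$. The two distribution functions then differ at $x$ by at most $C\min(\epsilon^{1/10},x^{-4})$. Integration shows that the mean and variance of $F(\Omega)$ are within $C\epsilon^{1/20}$ of $0$ and $1$. Standardizing $F(\Omega)$, which is the same as standardizing $T(\Omega)$, therefore leaves an error of at most $C\epsilon^{1/20}$. ∎

## Appendix C: Proof of Theorem 3 (Variance)

From now on, constants may also depend on $g$, the densities, $\mathcal L$ and the bound on the weights.

We first bound the scores when $g$ is unbounded. Let $\Lambda$ be the largest value of $|\log|x-x'||$ over pairs in the pooled sample. By $\mathcal A.1$, $\mathcal A.4$ and a union bound,
$$|g(\hat f_{1,k},\hat f_{2,k})|\le C(\log N+\Lambda),\qquad\Pr(\Lambda>u)\le CN^2e^{-cu}.\tag{9}$$
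So, whether or not $g$ is bounded, the scores have $L^4$ norm $O(\log N)$.

Choose $i$ such that $\psi_i$ is nonconstant on $\mathcal O$. There is then a continuous function $u$ with compact support in $\mathcal O$ such that $\int uf_i=0$ and $\int u\psi_if_i\ne0$. Let $S$ be the sum of $u$ over the sample from $f_i$, so that $\mathbb V[S]\le CN$. We show that, for any $k\to\infty$ with $k/N\to0$,
$$\operatorname{Cov}(\hat G_k,S)\to\int u\psi_if_i.\tag{10}$$
The same limit then holds for $\hat G_w$, and the theorem follows from the Cauchy–Schwarz inequality.

Let $\xi=g(\hat f_{1,k}(X_1),\hat f_{2,k}(X_1))$. Let $\xi^+$ be the same expression with the distance $\rho_{i,k}$ replaced by $\rho_{i,k+1}$. Consider deleting a point other than $X_1$ from the sample from $f_i$. This changes $\xi$ to $\xi^+$ if the point is among the $k$ nearest neighbors of $X_1$ in that sample, and has no effect otherwise. The result is independent of the deleted point. If $\bar u$ is the average of $u$ over those $k$ neighbors, it follows that
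$$\operatorname{Cov}(\hat G_k,S)=1\{i=2\}\,\mathbb E[\xi u(X_1)]+\mathbb E[\bar u\,k(\xi-\xi^+)].\tag{11}$$

For $j=1,2$, let $U_{j,k}$ be the $f_j$-mass of the ball of radius $\rho_{j,k}$ around $X_1$. Given $X_1$, these masses are uniform order statistics. In particular, $k\log(U_{j,k+1}/U_{j,k})$ is standard exponential, and $\log(M_jU_{j,k}/k)\to0$ in $L^2$. Except with probability $O(e^{-c\sqrt N})$, both $U_{j,k+1}$ are at most $\max(4k,\sqrt N)/N=o(1)$. The exceptional event contributes $o(1)$ to (11), so we discard it.

Choose $r>0$ such that the closed $2r$-neighborhood of $\operatorname{supp}u$ lies in $\mathcal O$, and let $\mathcal O'$ be the closed $r$-neighborhood. A ball that is centered outside $\mathcal O'$ and meets $\operatorname{supp}u$ contains a ball of radius $r/2$ inside $\mathcal O'$. Its $f_i$-mass is therefore at least $c$. So for large $N$, $\bar u=0$ unless $X_1\in\mathcal O'$.

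For $X_1\in\mathcal O'$, the radii tend to zero uniformly. Uniform continuity of the densities gives
$$\hat f_{j,k}(X_1)=(1+o(1))\frac{kf_j(X_1)}{M_jU_{j,k}},\qquad d\log\frac{\rho_{i,k+1}}{\rho_{i,k}}=(1+o(1))\log\frac{U_{i,k+1}}{U_{i,k}}.$$
Since $g$ is Lipschitz in $(\log t_1,\log t_2)$, we get $\mathbb E[\xi u(X_1)]\to\int u\,g(f_1,f_2)f_2$.

By the mean value theorem in $\log t_i$, the variable $\bar u\,k(\xi-\xi^+)$ is the standard exponential variable above times a bounded factor. That factor converges in probability to $(uf_i\,\partial_ig(f_1,f_2))(X_1)$, and the exponential variable is independent of $X_1$. So the second term of (11) tends to $\int uf_i\,\partial_ig(f_1,f_2)f_2$. This proves (10). ∎

## Appendix D: Proof of Theorem 4 (CLT)

Let $\bar k=\max_lk(l)$ and $K=\lceil A(\bar k+\log N)\rceil$, where $A$ is a large constant. Put $M=A$ in case 1 and $M=A\log N$ in case 2.

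By the Chernoff bound, the ball $S_K(X_j,\Omega)$ has $f_2$-mass at least $K/(2N)$, except with probability $e^{-cK}$. By $\mathcal A.2$, its $f_1$-mass is then at least $K/(2C_0N)$. The $Y$'s are independent of this ball. A second Chernoff bound shows that it contains at least $\bar k$ of them, except with probability $e^{-cK}$.

Define $T$ as follows. The $Y$'s have score zero. If $S_K(X_j,\Omega)$ is bounded and contains at least $\bar k$ of the $Y$'s, then $X_j$ has score
$$\sum_lw(l)\,g\big(\hat f_{1,k(l)}(X_j),\hat f_{2,k(l)}(X_j)\big),$$
truncated to $[-M,M]$. Otherwise it has score zero. Then $T/M$ is a $K$-nn statistic with $m=2$.

For large $A$, the Chernoff bounds and (9) give $\Pr(T\ne N\hat G_w)=O(N^{-10})$. Both variables have $L^4$ norm $O(N\log N)$, so their difference tends to zero in $L^2$. By Theorem 3, $\mathbb V[T]\ge cN$ for large $N$. In both cases $MK=o(\sqrt N)$. Theorem 2 now gives the CLT for $T$, and hence for $\hat G_w$. ∎

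## Appendix E: Proof of Theorem 5 (Sharpness)

### A. The Density

Put $b_N=k$ in case 1 and $b_N=k\log(N/k)$ in case 2. There is a subsequence along which $b_N\ge c\sqrt N$, $k\ge N^{1/3}$, and the weights converge to some $\bar w$. Let $l_0$ be the smallest $l$ with $\bar w(l)\ne0$.

Choose $N_1<N_2<\cdots$ from this subsequence. Let $n_j$ be the value of $k(l_0)$ at $N=N_j$, and put $p_j=n_j/N_j$. Since $k/N\to0$, we can make the $N_j$ grow so fast that
$$n_j\ge2,\qquad p_j^{1/d}\le\frac{2^{-j^2}}{10d},\qquad N_jp_{j+1}\le\frac1j,\qquad N_{j+1}p_j\ge(j+1)k_{N_{j+1}}.$$

For $j\ge1$, let $R_j$ be the cube with volume $p_j$ and center $2^{-j}e_1$, where $e_1$ is the first coordinate vector. Let $R_0$ have volume $(1-\sum_jp_j)/2$ and center $2e_1$. Set $f=2$ on $R_0$, $f=1$ on the other cubes, and $f=0$ elsewhere. Assumptions $\mathcal A.2$–$\mathcal A.4$ hold, with $\mathcal O$ the interior of $R_0\cup R_1$.

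Take $N=N_j$ and let $j\to\infty$. Call the sample points in $\bigcup_{i\ge j}R_i$ the *cluster*, and let $n^*$ be their number. With probability tending to one, they all lie in $R_j$. The binomial variable $n^*$ has mean $n_j+o(1)$. Hence $n^*-n_j=O_P(\sqrt k)$ and $\Pr(n^*\le n_j)\to1/2$.

We generate the remaining points as the first $N-n^*$ terms of an i.i.d. sequence that is independent of the cluster. Its density $\tilde f$ is the normalized restriction of $f$ to $R_0\cup\dots\cup R_{j-1}$.

### B. Points Outside the Cluster

Let $H_n$ be the sum of the ensemble scores computed from the first $n$ terms of this sequence alone, with the constants $k(l)$ and $M_2$ unchanged. We claim that
$$\mathbb E(H_n-H_{n-1})^2\le C\qquad(N/2\le n\le N).\tag{12}$$

Let $a=p_{j-1}^{1/d}$. Each of $R_0,\dots,R_{j-1}$ has side at least $a$ and is farther than $a$ from every other cube. Let $U(r)$ be the $\tilde f$-mass of a ball of radius $r\le a/2$ centered in one of these cubes. At least one orthant of the ball lies in that cube, so
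$$U(r)\asymp r^d,\qquad U'(r)\ge cr^{d-1}.\tag{13}$$
In particular, $nU(a/2)\ge cjk$. So all $(k(l)+1)$-nn distances among the $n$ points are at most $a/2$, except with probability $O(Ne^{-ck})$. This event is negligible in (12), because (9) holds for $\tilde f$ uniformly in $j$.

By (13), the score of the $n$th point has bounded second moment. Now fix $l$ and write $k'=k(l)$. The $l$th term of the score of an earlier point changes only if the new point is among its $k'$ nearest neighbors. By the proof of Lemma 7, at most $Ck$ points are affected. By $\mathcal A.1$ and (13), each change is at most
$$C\log(\rho_{k'+1}/\rho_{k'})\le C\log\big(U(\rho_{k'+1})/U(\rho_{k'})\big),$$
where distances are measured among the $n$ points. The last logarithm has second moment $2/k'^2$. Given the ordered distances from a point, the new point is among its first $k'$ neighbors with probability $k'/(n-1)$. The Cauchy–Schwarz inequality therefore bounds the second moment of the total change by
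$$Ck\cdot(n-1)\cdot\frac{k'}{n-1}\cdot\frac{1}{k'^2}\le C.$$
This proves (12).

By (12) and the Efron–Stein inequality, $\mathbb V[H_{N-n_j}]\le CN\le Cb_N^2$. With probability tending to one, the cluster does not affect the scores of the other points. Their contribution to $N\hat G_w$ is then $H_{N-n^*}$, and (12) gives
$$H_{N-n^*}=H_{N-n_j}+O_P(\sqrt k)=H_{N-n_j}+o_P(b_N).\tag{14}$$
The variable $H_{N-n_j}$ is independent of the cluster.

### C. Points in the Cluster

If $k(l)\ge n^*$, the $k(l)$th neighbor of a cluster point lies in another cube, at a distance between $c2^{-j}$ and $C$. Then $\log\hat f_{2,k(l)}=-\log(N/k)+O(j)$, while $\log(N/k)\ge cj^2$. In both cases of the theorem, the value of $g$ is $(1+o(1))b_N/k$.

If $k(l)<n^*$, that neighbor lies in $R_j$, so $\hat f_{2,k(l)}\ge c$. Since $f\le2$ and $k\ge N^{1/3}$, the Chernoff bound also gives $\hat f_{2,k(l)}\le C$ at all sample points, with probability tending to one. In both cases, for large $j$, we get $|g|\le(1-c_0)b_N/k$ with a constant $c_0\in(0,1)$.

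We have $n^*/k\to l_0$ in probability, and the weights with $l<l_0$ tend to zero. So the contribution of the cluster to $N\hat G_w/b_N$ is
$$l_0\sum_{l>l_0}\bar w(l)+l_0\bar w(l_0)W_j+o_P(1).\tag{15}$$
Here $W_j=1$ if $n^*\le n_j$. Otherwise, $W_j$ is $k/b_N$ times the cluster average of the values of $g$ at $l_0$, computed from the cluster alone and truncated to $[-1+c_0,1-c_0]$. Thus $W_j$ depends only on the cluster. Each of its limit laws is bounded and has an atom of mass $1/2$ at $1$.

By (14) and (15), along a further subsequence, $(N\hat G_w-\mathbb EH_{N-n_j})/b_N$ converges to a sum of two independent variables, one of which is bounded and nonconstant. Cramér's theorem states that independent summands of a normal variable are normal or constant [21]. The limit is therefore nondegenerate and not normal. By the convergence of types theorem [21], no other centering and scaling of $\hat G_w$ can have a standard normal limit. ∎
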